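# When Local Training Enhances Privacy in Federated Learning: Tight Bounds for Fed-PLT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fed-PLT, the federated algorithm of Bastianello, Liu and Johansson, and sharpen its guarantees on *(i)* privacy and *(ii)* convergence. For *(i)*, we show that under a suitable tuning the noise of all $N$ agents protects every data point. The resulting Rényi bound is uniform in time, improves the previously stated one by a factor of order $N$, and has a matching lower bound. It yields the privacy–accuracy trade-off of a trusted curator. A time-uniform bound requires the effective step of a round to be at most of the order of the inverse smoothness. Beyond this threshold, on ill-conditioned problems, the worst-case privacy loss is unbounded, so the earlier bound is false in its stated generality. A small modification of the algorithm restores it with accelerated communication. For *(ii)*, we prove linear convergence for every penalty and every number of local epochs, and determine the exact order of the rate under full participation.

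**Index Terms.** Federated learning, differential privacy, local training, operator splitting.

## I. Introduction

In federated learning, a group of agents fits a common model by exchanging iterates with a coordinator. Two costs shape the design of such methods. Messages are expensive, which motivates *local training*. Released models leak information about the data, which motivates noise injection and *differential privacy*.

Bastianello, Liu and Johansson [1] address both costs with Fed-PLT. This is a Peaceman–Rachford method with penalty $\rho$, whose local subproblems are approximated by $N_e$ noisy gradient steps of size $\gamma$. Suppose that the losses are $\mu$-strongly convex and $L$-smooth, the gradient sensitivity is $\Delta$, and the noise level is $\tau$. Then [1, Proposition 4] states that the local models after $K$ rounds are $(\lambda,\varepsilon)$-Rényi private with

$$\varepsilon\le \frac{\lambda\Delta^2}{\mu\tau^2}\left(1-e^{-\mu\gamma KN_e/2}\right)\tag{1}$$

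whenever $\gamma<2/(L+1/\rho)$. This bound does not improve with $N$, although all $N$ agents inject noise. Its proof also treats the agents as independent, and conditions on auxiliary variables that depend on the data.

Our objective is to determine the privacy of the coupled system. With $\kappa=L/\mu$, the contributions are as follows.

1. We prove a time-uniform privacy bound whenever $\gamma\le\rho/2$ and $L\min\{\rho,\gamma N_e\}\le1/12$. For every $N_e$ there is a tuning under which the released model has privacy loss of order $\lambda\Delta^2/(N\mu\tau^2)$. We prove a matching lower bound and derive the accuracy of a trusted curator.
2. We show that the restriction on $L\min\{\rho,\gamma N_e\}$ is necessary up to a constant. If this quantity and $\kappa$ exceed an absolute constant, the worst-case privacy loss grows at least linearly in $K$, even though the noiseless algorithm converges linearly.
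3. We give a variant that has time-uniform privacy and reduces the error by a constant factor every $O(\sqrt\kappa)$ rounds.
4. For the standard local step-sizes, we remove the matrix stability hypothesis from the convergence result [1, Proposition 2]. The new rate is tight under full participation, which answers a question raised in [1, Section V-C].

### A. Related works

Privacy amplification by iteration originates in [2]. Time-uniform bounds for centralized noisy gradient descent appear in [3], [4], and the exact strongly convex bound in [5]. In the federated setting, [6] gives convergent bounds for FedAvg and FedProx with noise added to the uploaded models. Those methods have no dual variables and do not correct client drift. Multiple noisy local steps under secure aggregation are studied in [7].

The closest results for splitting methods are [8], on ADMM with exact proximal steps, and [9], on ADMM with one gradient step per iteration. The latter uses a tailored norm and masks the dual variable with two consecutive noisy iterations. Its main result concerns data used in a single iteration. Here all data are used at every step, and $N_e$ is arbitrary. We know of no earlier tight time-uniform bound for a drift-corrected method with local training.

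Our proofs draw on several existing ideas. The upper bound adapts coupling by change of measure [10] and shifted interpolation [5] to a system whose dual variable receives no noise of its own. The lower bounds prescribe curvatures along a trajectory, in the spirit of the instability examples for Nesterov's method in [11]. Averaging of inner iterates is used in gradient sliding [12]. The order $\sqrt\kappa$ is already known for non-private local training [13], [14].

**Table I.** Worst-case privacy loss as $K\to\infty$, in units of $\lambda\Delta^2/(\mu\tau^2)$, with $\gamma=\rho/(2N_e)$. In these units (1) equals $1$. "Rounds" counts rounds per constant-factor error reduction. The last two rows take $N_e\ge2\sqrt\kappa$ and $\kappa$ large.

| Algorithm | $\rho$ | Rounds | Aggregate model | Whole state |
|---|---|---|---|---|
| Fed-PLT | $1/(6L)$ | $\Theta(\kappa)$ | $\Theta(1/N)$ | $\Theta(1/N+1/\kappa)$ |
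| Fed-PLT | $1/(6NL)$ | $\Theta(N\kappa)$ | $\Theta(1/N)$ | $\Theta(1/N)$ |
| Fed-PLT | $1/\sqrt{\mu L}$ | $\Theta(\sqrt\kappa)$ | $\infty$ | $\infty$ |
| Averaged variant | $1/\sqrt{\mu L}$ | $O(\sqrt\kappa)$ | $O(\min\{1,\kappa^2/N\})$ | $O(1)$ |

*Notation.* Local variables without an agent index are stacked over the agents. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive factors that depend only on an upper bound for $\rho/(\gamma N_e)$. These factors are absolute if, for example, $\rho\le2\gamma N_e$. The letters $a$ and $C$ denote small and large constants of the same kind.

## II. Preliminaries

### A. Secant matrices

**Lemma 1.** *Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $h$ be closed, convex and proper. For all $x,x'$ there are symmetric matrices $\mu I\preceq H\preceq LI$ and $0\preceq J\preceq I$, measurable in $(x,x')$, such that*

$$\nabla f(x)-\nabla f(x')=H(x-x'),\qquad \operatorname{prox}_h(x)-\operatorname{prox}_h(x')=J(x-x').$$

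*Proof.* See Appendix A.

### B. Differential privacy

For $\lambda>1$, let $D_\lambda(P\|Q)=\frac1{\lambda-1}\log\mathbb E_Q[(dP/dQ)^\lambda]$. A mechanism is $(\lambda,\varepsilon)$-*Rényi private* if this divergence is at most $\varepsilon$ between its outputs on any two datasets that differ in one record [15].

We use three facts from [16]. The divergence does not increase under post-processing. It is lower semicontinuous under convergence in total variation. For two scalar Gaussians of variance $\sigma^2$ whose means differ by $d$, it equals $\lambda d^2/(2\sigma^2)$.

**Lemma 2 (Adapted shifts).** *Let $t_j\sim\mathcal N(0,\sigma_j^2I)$ be finitely many independent vectors. Let $u_j$ be a measurable function of $t_1,\dots,t_{j-1}$, with $\sum_j\|u_j\|^2/\sigma_j^2\le\mathcal E$ surely. Then $D_\lambda(\operatorname{law}(t-u)\,\|\operatorname{law}(t))\le\lambda\mathcal E/2$.*

*Proof.* See Appendix A.

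## III. Problem Formulation

The agents seek

$$\bar x=\arg\min_{x\in\mathbb R^n}\ \sum_{i=1}^Nf_i(x)+h(x),$$

where $f_i$ is the average of a loss over the $q_i$ records of agent $i$.

**Assumption 1.** Every loss is $\mu$-strongly convex and $L$-smooth, with $\mu>0$. The regularizer $h$ is closed, convex and proper.

The moduli $\mu$ and $L$ are called $\underline\lambda$ and $\bar\lambda$ in [1].

## IV. Algorithm Design

### A. Fed-PLT

The state is $S_k=(x_k,z_k)$. In round $k$ the coordinator computes

$$y_{k+1}=\operatorname{prox}_{\rho h/N}\Big(\frac1N\sum_iz_{i,k}\Big).$$

Each active agent sets $v_{i,k}=2y_{k+1}-z_{i,k}$ and $w_{i,k}^0=x_{i,k}$, and performs

$$\begin{aligned}
w_{i,k}^{\ell+1}&=w_{i,k}^\ell-\gamma\Big(\nabla f_i(w_{i,k}^\ell)+\frac{w_{i,k}^\ell-v_{i,k}}\rho\Big)+t_{i,k}^\ell,\qquad 0\le\ell<N_e,\\
x_{i,k+1}&=w_{i,k}^{N_e},\qquad z_{i,k+1}=2x_{i,k+1}-v_{i,k}.
\end{aligned}\tag{2}$$

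The noises $t_{i,k}^\ell\sim\mathcal N(0,2\gamma\tau^2I_n)$ are independent. Inactive agents keep their state. For $\tau=0$, the point $\bar S$ with components $x_i=\bar x$ and $z_i=\bar x-\rho\nabla f_i(\bar x)$ is fixed.

Throughout, $0<\gamma<\rho$, and we set

$$\beta=1-\gamma/\rho,\qquad c=\beta^{N_e},\qquad s=\rho(1-c)=\gamma\sum_{\ell<N_e}\beta^\ell.$$

Thus $c$ is the weight retained by the warm start, and $s$ is the effective step of a round. For $\chi\in[0,1)$ and any integer $M\geq1$,

$$\tfrac12\min\{M,(1-\chi)^{-1}\}\le\sum_{\ell<M}\chi^\ell\le\min\{M,(1-\chi)^{-1}\}.\tag{3}$$

Hence $s$ lies between $\frac12\min\{\rho,\gamma N_e\}$ and $\min\{\rho,\gamma N_e\}$.

### B. An averaged variant

The variant replaces only the last update in (2), by

$$z_{i,k+1}=\frac2{N_e}\sum_{\ell=1}^{N_e}w_{i,k}^\ell-v_{i,k}+\zeta_{i,k},\tag{4}$$

where the $\zeta_{i,k}\sim\mathcal N(0,\rho\tau^2I_n)$ are independent of each other and of the local noises.

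## V. Convergence Analysis

### A. Convergence result

In this section $\tau=0$, and inexact computations are modeled as in [1] by additive errors.

**Assumption 2 (Stochastic set-up).** Conditionally on the past, agent $i$ is active with probability $p_i>0$. After round $k$, an error $e_k$ with $\mathbb E\|e_k\|\le\nu$ is added to the state.

Activations of different agents may be dependent. Let $\underline p=\min_ip_i$, and define

$$W(x,z)=c\|x\|^2+\frac{1-c}2\|z\|^2,\qquad \|(x,z)\|_p^2=\sum_i\frac{W(x_i,z_i)}{p_i}.$$

**Proposition 1 (Convergence).** *Let Assumptions 1 and 2 hold. Take any $\rho>0$, any $N_e\ge1$ and any $\gamma\le1/(L+1/\rho)$, and set*

$$\mathcal K=\frac1{s\mu}+\rho L+\frac{2\rho}s,\qquad\sigma^2=1-\frac{\underline p}{1+\mathcal K}.$$

*Then Fed-PLT satisfies*

$$\mathbb E\|S_k-\bar S\|_p\le\sigma^k\,\mathbb E\|S_0-\bar S\|_p+\frac{1-\sigma^k}{1-\sigma}\frac{\nu}{\sqrt{\underline p}}.$$

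*With full participation and no errors, some quadratic instance has convergence factor at least $1-8/\mathcal K$.*

*Proof.* See Appendix B.

### B. Discussion

Since $s\le\min\{\rho,N_e/L\}$, we always have $\mathcal K\ge\kappa/\min\{N_e,\sqrt\kappa\}$. The choice $\rho=\min\{N_e,\sqrt\kappa\}/L$ and $\gamma=1/(L+1/\rho)$ attains this order. Local epochs therefore save rounds proportionally up to $N_e\approx\sqrt\kappa$, and save at most a constant factor afterwards. This agrees with the finite optimal $N_e$ observed in [1].

## VI. Privacy Analysis

As in the privacy analysis of [1], all agents participate and only final variables are released. The initial state is independent of the data and of the noise.

**Assumption 3 (Sensitivity).** Replacing one record of agent $i$ changes $\nabla f_i(x)$ by at most $\Delta$ in norm, for all $i$ and $x$.

For a per-record sensitivity $L_0$, one has $\Delta=L_0/\min_iq_i$.

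Fix $n,N,\mu,L,\Delta,\lambda$, the dataset sizes, the algorithm's parameters and the initial law. We consider the supremum of $D_\lambda$ over all instances satisfying Assumptions 1 and 3 and all neighboring datasets, for three releases:

- $\varepsilon_K^{\rm agg}$ for the aggregate models $(y_{K+1},\frac1N\sum_ix_{i,K})$;
- $\varepsilon_K^{\rm loc}$ for the local models $x_K$, which is the quantity in (1);
- $\varepsilon_K^{\rm all}$ for the whole state $S_K$, which dominates the other two.

### A. Privacy gain from the number of agents

Define

$$\Lambda=\frac{1}{\mu+c/s}.$$

The following is our main result.

**Proposition 2 (Privacy).** *Let $\gamma\le\rho/2$ and $sL\le1/12$. For all $K\ge1$ and $\lambda>1$, Fed-PLT satisfies*

$$\varepsilon_K^{\rm agg}\lesssim\frac{\lambda\Delta^2}{\tau^2}\,\Theta_K,\qquad
\varepsilon_K^{\rm all}\lesssim\frac{\lambda\Delta^2}{\tau^2}\big(\Theta_K+\min\{Ks,\Lambda\}\big),$$

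*where*

$$\Theta_K=\min\Big\{Ks,\frac1\mu\Big\}\min\Big\{1,\frac{(1+L\Lambda)^2}N\Big\}.$$

*Proof.* See Appendix C-B.

**Proposition 3 (Lower bounds).** *Under the conditions of Proposition 2, let $\mu<L$ and $n,N\ge2$, and let the initial law be Gaussian, possibly degenerate. Then*

$$\liminf_{K\to\infty}\varepsilon_K^{\rm agg}\gtrsim\frac{\lambda\Delta^2}{N\mu\tau^2},\qquad
\liminf_{K\to\infty}\varepsilon_K^{\rm loc}\gtrsim\frac{\lambda\Delta^2}{\tau^2}\Big(\frac1{N\mu}+\Lambda\Big).$$

*Proof.* See Appendix C-D.

Up to constants, the upper bounds never exceed (1). Now take any $N_e$, and

$$\rho\le\frac1{6L},\qquad\gamma=\frac\rho{2N_e}.\tag{5}$$

Then $c\in[1/2,e^{-1/2}]$, $sL\le1/12$ and $\Lambda\asymp s\asymp\rho$. For large $K$, the two propositions give

$$\varepsilon_K^{\rm agg}\asymp\frac{\lambda\Delta^2}{N\mu\tau^2},\qquad
\varepsilon_K^{\rm loc}\asymp\varepsilon_K^{\rm all}\asymp\frac{\lambda\Delta^2}{\tau^2}\Big(\frac1{N\mu}+\rho\Big).$$

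The bounds also show the role of $N_e$. For fixed $\rho\le 1/(12L)$ and $\gamma\le\rho/2$, letting $N_e\to\infty$ sends $\Lambda$ to $1/\mu$. The local models thus owe their privacy gain to stopping the local solver early.

**Corollary 1 (Accuracy).** *Under Assumption 1 and (5),*

$$\frac1N\mathbb E\|S_K-\bar S\|^2\lesssim\frac{e^{-a\rho\mu K}}N\,\mathbb E\|S_0-\bar S\|^2+\frac{n\tau^2}\mu\Big(\frac1N+\rho L\Big).$$

*In particular, let Assumption 3 hold with $q_i=q$ and $\Delta=L_0/q$, and let $S_0$ have finite second moment. Given $\varrho>0$, take $\rho=1/(6NL)$ and $\tau^2=C\Delta^2/(N\mu\varrho)$. Then $S_K$ is $(\lambda,\lambda\varrho)$-Rényi private for all $\lambda$ and $K$, and*

$$\limsup_{K\to\infty}\mathbb E\|y_{K}-\bar x\|^2\lesssim\frac{nL_0^2}{\mu^2(Nq)^2\varrho}.$$

*Proof.* See Appendix C-E.

This is the rate of a curator who holds all $Nq$ records. Indeed, for $\epsilon\le1$, the choice $\varrho\asymp\epsilon^2/\log(1/\delta)$ gives $(\epsilon,\delta)$-differential privacy [15]. For $\delta=o(1/m)$, every such estimator of the mean of $m$ unit vectors has error $\Omega(\min\{1,\sqrt n/(\epsilon m)\})$ with constant probability on some dataset [17]. Apply this to the losses $\frac\mu2\|x-\xi\|^2$ with $\|\xi\|=L_0/(2\mu)$. It shows that Corollary 1 is optimal up to the factor $\log(1/\delta)$ when $Nq\epsilon\ge\sqrt n$.

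### B. Large effective steps

**Proposition 4 (Unbounded privacy loss).** *There is an absolute constant $C_0$ with the following property. Let $n\ge3$ and $N\ge1$, let the initial law be Gaussian, possibly degenerate, and suppose that*

$$\gamma\le\frac1{L+1/\rho},\qquad L\min\{\rho,\gamma N_e,1/\mu\}\ge C_0.$$

*Then Fed-PLT satisfies $\liminf_K\varepsilon_K^{\rm loc}/K>0$ and $\liminf_K\varepsilon_K^{\rm agg}/K>0$.*

*Proof.* See Appendix C-F.

This covers the Gaussian initialization of [1] with $z_0=0$. The worst instance depends on $K$, but (1) is uniform over instances, so (1) fails in this range. For $\kappa\ge C_0$ and these step-sizes, time-uniform privacy therefore forces $\mathcal K\ge\kappa/C_0$. The averaged variant avoids this obstruction.

**Proposition 5 (Privacy with acceleration).** *Let $\rho=1/\sqrt{\mu L}$, $N_e\ge2\sqrt\kappa$ and $\gamma=\rho/(2N_e)$. For all $K$, the variant (4) satisfies*

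$$\varepsilon_K^{\rm all}\lesssim\frac{\lambda\Delta^2}{\mu\tau^2},\qquad
\varepsilon_K^{\rm agg}\lesssim\frac{\lambda\Delta^2}{\mu\tau^2}\min\Big\{1,\frac{\kappa^2}N\Big\},$$

$$\frac1N\mathbb E\|S_K-\bar S\|^2\lesssim\frac{e^{-aK/\sqrt\kappa}}N\,\mathbb E\|S_0-\bar S\|^2+\frac{n\tau^2}\mu.$$

*Proof.* See Appendix C-G.

**Remark 1 (Limitations).** The constants are not optimized. The bounds on $\varepsilon_K^{\rm agg}$ match when $L\Lambda\lesssim1$. Those on $\varepsilon_K^{\rm all}$ also match when $\mu\Lambda\gtrsim1$ or $N\ge\kappa^2$. A gap remains otherwise. We do not treat privacy under partial participation, or the accelerated local solver of [1].

## Appendix A. Proofs of Section II

*Proof of Lemma 1.* Put $w=x-x'$ and $g=\nabla f(x)-\nabla f(x')-\mu w$. Cocoercivity gives $\|g\|^2\le(L-\mu)\langle g,w\rangle$. Take $H=\mu I+gg^\top/\langle g,w\rangle$, omitting the last term if $g=0$. By firm nonexpansiveness, the same formula with $\mu=0$ and $L=1$ gives $J$. ∎

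*Proof of Lemma 2.* The map $t\mapsto t'=t-u$ is triangular and invertible, so $u_j$ is also a function of $t_1',\dots,t_{j-1}'$. The density ratio is

$$\exp\Big(-\sum_j\big(\langle u_j,t_j'\rangle+\tfrac12\|u_j\|^2\big)/\sigma_j^2\Big).$$

Its $\lambda$-th power is at most $e^{\lambda(\lambda-1)\mathcal E/2}$ times the same expression with $\lambda u$ in place of $u$. That expression has Gaussian expectation one. ∎

## Appendix B. Proofs of Section V

We write $M=N_e$ from now on. By Lemma 1, differences between two states satisfy

$$v=Rz,\qquad R=\tfrac2N\mathbf 1\mathbf 1^\top\otimes J-I,\qquad\|R\|\le1.\tag{6}$$

### Proof of Proposition 1

*1) One agent.* Center all variables at their fixed-point values. An active agent runs gradient descent from $w^0=x$ on

$$d(w)=F(w)+\frac{\|w\|^2-2\langle w,v\rangle}{2\rho},$$

where $F(w)=f_i(\bar x+w)-f_i(\bar x)-\langle\nabla f_i(\bar x),w\rangle$. Let $G^\ell=\nabla d(w^\ell)$, $x^+=w^M$ and $z^+=2x^+-v$.

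Since $d$ is $1/\rho$-strongly convex and $d(0)=0$,

$$\|w^{\ell+1}\|^2\le\beta\|w^\ell\|^2-2\gamma\big(d(w^\ell)-\tfrac\gamma2\|G^\ell\|^2\big).$$

Since $d$ is convex and $1/\gamma$-smooth, the gradient step is nonexpansive, so $\|G^\ell\|$ is nonincreasing. Moreover,

$$d(w^\ell)-d(w^{\ell+1})\ge\gamma\langle G^{\ell+1},G^\ell\rangle+\tfrac\gamma2\|G^\ell-G^{\ell+1}\|^2=\tfrac\gamma2\big(\|G^\ell\|^2+\|G^{\ell+1}\|^2\big).$$

Hence $d(w^\ell)-\frac\gamma2\|G^\ell\|^2\ge d(x^+)+\frac\gamma2(M-\ell)\|G^M\|^2$. Unrolling the recursion and using $2\sum_{j<M}(j+1)\beta^j\ge(\sum_{j<M}\beta^j)^2$ gives

$$\|x^+\|^2\le c\|x\|^2-2s\,d(x^+)-\tfrac{s^2}2\|G^M\|^2.$$

As $\|z^+\|^2-\|v\|^2=4\langle x^+,x^+-v\rangle$, this is equivalent to

$$W(x^+,z^+)\le W(x,v)-2sF(x^+)-\tfrac{s^2}2\|G^M\|^2.$$

Next, $z^+=x^+-\rho\nabla F(x^+)+\rho G^M$ and $\langle x^+,\nabla F(x^+)\rangle\ge0$. Therefore

$$\begin{aligned}
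W(x^+,z^+)&\le\|x^+\|^2+s\rho\big(\|\nabla F(x^+)\|^2+\|G^M\|^2\big)\\
&\le\mathcal K\big(2sF(x^+)+\tfrac{s^2}2\|G^M\|^2\big),
\end{aligned}$$

where we used $\mu\|x^+\|^2\le2F(x^+)$ and $\|\nabla F\|^2\le2LF$. It follows that $W(x^+,z^+)\le\frac{\mathcal K}{1+\mathcal K}W(x,v)$.

*2) Partial participation.* Let $(x^+,z^+)$ be the stacked update when all agents are active. Before the error is added, the conditional expectation of the next squared $p$-norm is

$$\|(x,z)\|_p^2-W(x,z)+W(x^+,z^+).$$

By step 1 and (6), this is at most $\sigma^2\|(x,z)\|_p^2$. The stated bound follows from Jensen's inequality, the triangle inequality and $\|e_k\|_p\le\|e_k\|/\sqrt{\underline p}$.

*3) Tightness.* Take $h=0$ and scalar costs $mx^2/2$. Put

$$\chi=\beta-\gamma m\ge0,\qquad\Sigma=\sum_{\ell<M}\chi^\ell,\qquad c_m=\chi^M,\qquad b=(1-\beta)\Sigma.$$

The mean over the agents evolves by $\Phi_+$, and the difference of two agents by $\Phi_-$, where

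$$\Phi_\pm=\begin{bmatrix}c_m&\pm b\\2c_m&\pm(2b-1)\end{bmatrix},\qquad 0<1-c_m-b=\gamma m\Sigma\le sm.\tag{7}$$

Since $\det\Phi_+=-c_m\le0$, its eigenvalues satisfy $t_-\le0\le t_+$. Evaluating the characteristic polynomial at $\pm1$ yields

$$1-t_+\le2sm,\qquad1+t_-\le2b\le2\min\{s/\rho,1/(\rho m)\}.$$

For $m=\mu$ or $m=L$, the spectral radius is thus at least $1-2\min\{s\mu,s/\rho,1/(\rho L)\}\ge1-8/\mathcal K$. ∎

## Appendix C. Proofs of Section VI

### A. The difference system

Let two datasets differ at agent $i$. From the same initial state, run Fed-PLT on the first with noise $t$, and on the second with noise $t-u$. By Lemma 1, the difference of the runs starts at zero and solves

$$\begin{aligned}
w_k^0&=x_k,\qquad v_k=R_kz_k,\\
w_k^{\ell+1}&=A_k^\ell w_k^\ell+(1-\beta)v_k-\gamma\delta_k^\ell+u_k^\ell,\\
x_{k+1}&=w_k^M,\qquad z_{k+1}=2x_{k+1}-v_k.
\end{aligned}\tag{8}$$

Here $A_k^\ell=\beta I-\gamma H_k^\ell$, with $H_k^\ell$ block diagonal and $\mu I\preceq H_k^\ell\preceq LI$. The matrix $R_k$ has the form (6). The forcing $\delta_k^\ell$ is supported on block $i$ and has norm at most $\Delta$.

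The coefficients of a step are determined before its noise is drawn. Call a control $u$ *causal* if it depends only on the coefficients and forcing of the current and earlier steps. Suppose that a causal control makes the two releases equal. Then Lemma 2, applied conditionally on the initial state, gives

$$\varepsilon\le\frac{\lambda}{4\gamma\tau^2}\sup\sum_{k,\ell}\|u_k^\ell\|^2.\tag{9}$$

The next three lemmas assume $\beta\ge1/2$ and $sL\le1/12$. In particular, $\|A_k^\ell\|\le\beta$ and $1-c\gtrsim1$. The weights $\pi_\ell=\gamma\beta^{M-1-\ell}/s$, $0\le\ell<M$, sum to one. We write $\langle w,g\rangle_\pi=\sum_\ell\pi_\ell\langle w^\ell,g^\ell\rangle$ and $\|\cdot\|_\pi$ for the associated norm. The offset $o$ below is needed only for Corollary 1.

**Lemma 3 (One round).** *Let $w^0=x$ and $w^{\ell+1}=\beta w^\ell+(1-\beta)v-\gamma g^\ell$, where $g^\ell=H^\ell(w^\ell+o^\ell)$. Set $x^+=w^M$, $z^+=2x^+-v$ and*

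$$Q=c\|x^+-x\|^2+s\langle w+o,g\rangle_\pi.$$

*Then*

$$W(x^+,z^+)\le W(x,v)-Q/2+2sL\|o\|_\pi^2,\tag{10}$$

$$\|z^+-x^+\|^2+s^2\|g\|_\pi^2\lesssim Q,\tag{11}$$

$$W(x^+,z^+)\lesssim Q/(s\mu)+\|o\|_\pi^2.\tag{12}$$

*Inequalities (10) and (11) also hold when $\mu=0$.*

*Proof.* Put $D=\sqrt c\,\|x^+-x\|$, $E=\langle w+o,g\rangle_\pi$ and $\Gamma^\ell=\gamma\sum_{j<\ell}\beta^{\ell-1-j}g^j$. Then $\|g\|_\pi^2\le LE$, $\Gamma^M=s\sum_\ell\pi_\ell g^\ell$ and

$$w^\ell=v+\beta^\ell(x-v)-\Gamma^\ell.$$

At $\ell=M$, this reads $(1-c)(v-x^+)=c(x^+-x)+\Gamma^M$. That proves (11), and also gives

$$W(x^+,z^+)-W(x,v)=-D^2-2\langle x^+,\Gamma^M\rangle.\tag{13}$$

With $\theta_\ell=(\beta^\ell-c)/(1-c)\in[0,\beta^\ell]$, we have

$$w^\ell-x^+=\theta_\ell(x-x^+)+(1-\theta_\ell)\Gamma^M-\Gamma^\ell.$$

Here $\sum_\ell\pi_\ell\theta_\ell^2\le\beta^{M-1}\le2c$ and $\|\Gamma^M\|\le s\|g\|_\pi$. Young's convolution inequality, applied to the sequence $\sqrt{\pi_\ell}\|g^\ell\|$, gives

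$$\|\Gamma\|_\pi\le\gamma\sum_{j=1}^M\beta^{j/2-1}\|g\|_\pi=\rho(1+\beta^{-1/2})(1-\sqrt c)\|g\|_\pi\le3s\|g\|_\pi.$$

Consequently,

$$\|w-x^+\|_\pi\le\sqrt2D+4s\|g\|_\pi.\tag{14}$$

The right side of (13) is therefore at most

$$-D^2/2-2s\langle w,g\rangle_\pi+12s^2\|g\|_\pi^2.$$

Now $12s^2\|g\|_\pi^2\le sE$ and $\langle w,g\rangle_\pi\ge\frac34E-L\|o\|_\pi^2$, which proves (10). Finally, (12) follows from (11), (14) and $\|w+o\|_\pi^2\le E/\mu$. ∎

**Lemma 4 (Stability).** *Let $r=s\mu$ in general, or $r=s\mu+c$ if $R_k=-I$ for all $k$. Every solution of (8) with $\delta=u=0$ satisfies $\|S_k\|\lesssim e^{-ar(k-j)}\|S_j\|$ for $k\ge j$. The second case allows $\mu=0$.*

*Proof.* Write $W_k=W(S_k)$, and let $Q_k$ be the quantity of Lemma 3 in round $k$, with $o=0$. By (6) and (10), $Q_k\le2(W_k-W_{k+1})$. Then (12) gives $(1+as\mu)W_{k+1}\le W_k$.

If $R_k=-I$, then

$$2x_{k+1}=z_{k+1}-z_k=(z_{k+1}-x_{k+1})+(x_{k+1}-x_k)-(z_k-x_k).$$

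By (11), $W_{k+1}\lesssim(Q_k+Q_{k-1})/c$. Thus also $(1+ac)W_{k+1}\le W_{k-1}$.

Finally, $x_{k+1}=(z_{k+1}+v_k)/2$ implies $\|S_{k+1}\|^2\lesssim W_k$. Since $r\le2$, the claim follows. ∎

**Lemma 5 (Steering).** *Let $r$ be as in Lemma 4, and start (8) at zero with any forcing of norm at most $\Delta$. For every $K\ge1$ there is a causal control with*

$$S_K=0,\qquad\sum_{k,\ell}\|u_k^\ell\|^2\lesssim\gamma\Delta^2\min\{Ks,s/r\}.$$

*With this control, and also with $u=0$, we have $\|w_k^\ell\|\lesssim s\Delta/r$.*

*Proof.* The forcing in one round changes each local iterate by at most $s\Delta$. The claim for $u=0$ thus follows from Lemma 4 by superposition.

*1) A reference trajectory.* Set

$$P=\min\{K,\lceil1/r\rceil\},\qquad\phi_k=\min\{1,(K-1-k)_+/P\},\qquad\epsilon_k=\phi_k-\phi_{k+1}.$$

For rounds $k\le K-2$, let tildes denote the solution of (8) from zero with the same matrices, no control, and forcing $\delta_k^\ell/\phi_k$. Set $\tilde v_{-1}=0$.

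Write $j=K-1-k$. For $0\le j\le P$, put

$$B_k=s\Delta P\log\frac{eP}{\max\{j,1\}}.$$

By Lemma 4, the rounds with $\phi=1$ contribute $O(s\Delta P)$ to the reference state. The remaining rounds up to $k$ contribute $O(s\Delta\sum_{j'=j}^PP/j')$. Hence, for $1\le j\le P$,

$$\|\tilde v_{k-1}\|+\|\tilde v_k\|+\|\tilde w_k^\ell\|+s\Delta/\phi_k\lesssim B_k.\tag{15}$$

*2) The control.* We maintain the invariant

$$z_k=\phi_k\tilde z_k,\qquad x_k=\phi_k\tilde x_k+\tfrac12\epsilon_{k-1}\tilde v_{k-1}.\tag{16}$$

Terms with a zero coefficient are omitted, so at $k=K$ this says $S_K=0$.

In round $k$, let $\hat w^\ell$ be the uncontrolled local path from $(x_k,v_k)$, with the same matrices and forcing $\delta_k^\ell$. Define

$$d^\ell=\phi_{k+1}\tilde w_k^\ell+\tfrac12\epsilon_k\tilde v_k-\hat w^\ell.$$

Let $M'=\lceil s/\gamma\rceil\le M$ and $\theta_\ell=(1-(M-\ell)/M')_+$. The causal control

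$$u_k^\ell=(\theta_{\ell+1}-\theta_\ell)d^{\ell+1}+\theta_\ell(d^{\ell+1}-A_k^\ell d^\ell)$$

produces $w_k^\ell=\hat w^\ell+\theta_\ell d^\ell$. Since $\theta_M=1$ and $v_k=\phi_k\tilde v_k$, both identities in (16) pass to round $k+1$.

*3) The cost.* For $k\le K-2$,

$$d^\ell=(\phi_k\tilde w_k^\ell-\hat w^\ell)-\epsilon_k(\tilde w_k^\ell-\tfrac12\tilde v_k).$$

The first bracket starts at $-\frac12\epsilon_{k-1}\tilde v_{k-1}$ and is multiplied by $A_k^\ell$ at each step. Thus $d=0$ when $j>P$. For $1\le j\le P$, the bound (15) and $\|I-A_k^\ell\|\le\gamma/\rho+\gamma L\le2\gamma/s$ give

$$\|d^\ell\|\lesssim\frac{B_k}P,\qquad\|d^{\ell+1}-A_k^\ell d^\ell\|\lesssim\frac\gamma s\frac{B_k}P.$$

These bounds also hold for $j=0$, because then $d=-\hat w$, $v_k=0$ and $\|x_k\|\lesssim B_k/P$.

The control acts in at most $2s/\gamma$ steps of a round, with norm $O(\gamma B_k/(sP))$. Since $\sum_{j=1}^P\log^2(eP/j)\lesssim P$, its total cost is $O(\gamma s\Delta^2P)$, as claimed. The controlled iterates are $O((\phi_k+1/P)B_k)=O(s\Delta P)$ for $j\le P$, and are uncontrolled before that. ∎

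### B. Proof of Proposition 2

Applying Lemma 5 directly with $r=s\mu$, and then (9), gives

$$\varepsilon_K^{\rm all}\lesssim\lambda\Delta^2\tau^{-2}\min\{Ks,1/\mu\}.$$

It remains to obtain the factor $(1+L\Lambda)^2/N$. We omit the indices $k,\ell$, and write $\delta$ for the forcing in block $i$.

Let $\omega$ be the local iterates of the one-agent system (8) with matrices $H_i$, with $R=-I$, forcing $\delta$ and control $u'$. Let $\check w$ be those of the $N$-agent system with the actual matrices, control $\check u$ and forcing

$$\check\delta_j=\frac{\delta+(H_i-H_j)\omega}N,\qquad j=1,\dots,N.$$

Both systems start at zero. Put $\alpha_j=\mathbf 1_{j=i}-1/N$. We claim that

$$w_j=\alpha_j\omega+\check w_j,\qquad u_j=\alpha_ju'+\check u_j,$$

with the same decomposition of $x,z,v$, solves the original system (8). Indeed, $\sum_j\alpha_j=0$, so $R_k$ acts as $-I$ on the first summand. The gradient terms agree because

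$$\alpha_j(H_i\omega+\delta)+\check\delta_j=\alpha_jH_j\omega+\mathbf 1_{j=i}\delta.$$

For the one-agent system, $s/r=\Lambda$. Whether $u'$ is zero or the control of Lemma 5, we have $\|\omega\|\lesssim\Lambda\Delta$. Therefore

$$\|\check\delta\|\lesssim\frac{(1+L\Lambda)\Delta}{\sqrt N}.$$

Choose $\check u$ by Lemma 5 with this forcing bound and $r=s\mu$. The final state of the second system is then zero, at cost

$$O\big(\gamma\Delta^2\min\{Ks,1/\mu\}(1+L\Lambda)^2/N\big).$$

With $u'=0$, the final differences $x_K$ and $z_K$ have zero mean over the agents. Hence the aggregate releases coincide.

If instead $u'$ is the control of Lemma 5, the whole final difference vanishes. Since $\sum_j\alpha_j^2\le1$, the additional cost is $O(\gamma\Delta^2\min\{Ks,\Lambda\})$. All controls are causal, so (9) gives both claims. ∎

### C. Realizing prescribed curvatures

The lower bounds use one coordinate of the model as a clock.

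**Lemma 6.** *Fix $K$ and symmetric matrices $H_k^\ell$ of size $n-1$, with spectra in $(\mu,L)$. Consider (2) in dimension $n-1$, with $h=0$ and every gradient at step $(k,\ell)$ replaced by $H_k^\ell w$. Initialize it with the last $n-1$ coordinates of the Gaussian initial state. Let $X$ be a linear statistic of a release with $\operatorname{Var}X>0$, and let $\alpha_k^\ell$ be the coefficient vector of $t_{1,k}^\ell$ in $X$. The worst-case privacy loss of that release in dimension $n$ is at least*

$$\frac{\lambda\gamma^2\Delta^2}{2\operatorname{Var}X}\Big(\sum_{k,\ell}\|\alpha_k^\ell\|\Big)^2.\tag{17}$$

*Proof.* *1) The clock.* Run the noiseless scalar algorithm from zero, with all costs equal to $\frac{m_0}2(x-1)^2$. Its local iterate $\vartheta_k^\ell$ is a polynomial in $m_0$ of degree exactly $kM+\ell$. Indeed, each step multiplies $\vartheta-1$ by $\beta-\gamma m_0$ and adds a term of degree at most $kM$. We can therefore fix $m_0\in(\mu,L)$ so that the $\vartheta_k^\ell$ with $k<K$ and $\ell<M$ are distinct.

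*2) The losses.* Write $x=(x^{(0)},\xi)\in\mathbb R\times\mathbb R^{n-1}$, and let $T$ be large. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. Define

$$\psi_k^\ell(x)=\psi\Big(\frac{\log\|x-(T\vartheta_k^\ell,0)\|}{\log T}\Big),$$

with value $1$ at the center. For large $T$, these functions have disjoint supports. At distance $d$ from the center, their first and second derivatives are $O(1/(d\log T))$ and $O(1/(d^2\log T))$.

Fix $\Delta'<\Delta$ and vectors $\delta_k^\ell$ of norm $\Delta'$ aligned with $\alpha_k^\ell$. Set

$$f(x)=\tfrac{m_0}2\|x-(T,0)\|^2+\tfrac12\sum_{k,\ell}\psi_k^\ell(x)\,\xi^\top(H_k^\ell-m_0I)\xi,$$

$$\varphi(x)=\sum_{k,\ell}\psi_k^\ell(x)\langle\delta_k^\ell,\xi\rangle.$$

Since $\|\xi\|\le d$, the Hessian of $f$ is uniformly within $o(1)$ of a convex combination of $m_0I$ and some $\operatorname{diag}(m_0,H_k^\ell)$. Also $\|\nabla\varphi\|\le\Delta'+o(1)$ and $\|\nabla^2\varphi\|=o(1)$, uniformly in $x$.

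Give every record the loss $f$. Obtain a neighboring dataset by changing one loss of agent $1$ to $f+q_1\varphi$. For large $T$, Assumptions 1 and 3 hold.

*3) The limit.* Couple each run with the corresponding linear run, in which the clock has curvature $m_0$, the other coordinates have curvature $H_k^\ell$, and agent $1$ has forcing $0$ or $\delta_k^\ell$. In a linear run, the deviations from $(T\vartheta_k^\ell,0)$ have laws independent of $T$. With probability tending to one, they are all smaller than $T^{1/3}$. On that event the coupled runs agree.

The two laws of $X$ therefore converge in total variation to Gaussians with equal variance, whose means differ by $\gamma\Delta'\sum\|\alpha_k^\ell\|$. Apply lower semicontinuity and let $\Delta'\uparrow\Delta$. ∎

Below, unused coordinates are given constant curvature.

### D. Proof of Proposition 3

Use a constant scalar curvature $m\in(\mu,\min\{L,2\mu\})$ and the notation of (7). Let $X_+=\frac1N\sum_ix_{i,K}$ and $X_-=x_{1,K}-x_{2,K}$.

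Let $g_j^\pm$ be the first component of $\Phi_\pm^j(1,2)^\top$. In the system governed by $\Phi_\pm$, a unit input at step $\ell$ of round $K-1-j$ has response

$$\alpha_{j,\ell}^\pm=g_j^\pm\chi^{M-1-\ell}.$$

By Lemma 4, these sequences are summable, $\|\alpha^\pm\|_\infty\lesssim1$, and the effect of the initial state vanishes as $K\to\infty$.

Direct multiplication gives

$$(I\mp\Phi_\pm)(1,1)^\top=(1\mp c_m-b)(1,2)^\top.$$

Summing the Neumann series and using (7), we obtain

$$\sum_jg_j^+\ge\frac1{sm},\qquad\sum_j(-1)^jg_j^-\ge\frac1{2c+sm}.$$

By (3), $\Sigma\gtrsim s/\gamma$. Hence $\|\alpha^+\|_1\gtrsim1/(\gamma\mu)$ and $\|\alpha^-\|_1\gtrsim\Lambda/\gamma$.

As $K\to\infty$, the bound (17) for $X_+$ and $X_-$ tends respectively to

$$\frac{\lambda\gamma\Delta^2}{4N\tau^2}\frac{\|\alpha^+\|_1^2}{\|\alpha^+\|_2^2},\qquad\frac{\lambda\gamma\Delta^2}{8\tau^2}\frac{\|\alpha^-\|_1^2}{\|\alpha^-\|_2^2}.$$

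Now use $\|\alpha\|_2^2\le\|\alpha\|_1\|\alpha\|_\infty$. Both statistics are functions of $x_K$, and $X_+$ is part of the aggregate release. ∎

### E. Proof of Corollary 1

The run centered at $\bar S$ solves (8) with $\delta=0$ and $u=t$. Split $t=t^\parallel+t^\perp$, where every block of $t^\parallel$ is the mean of the agents' noises.

Let $\omega$ solve (8) from zero with $H=0$, $R=-I$, $\delta=0$ and $u=t^\perp$. It has zero mean over the agents, so every $R_k$ acts on it as $-I$. By Lemma 4 and independence of the noises, its state and local iterates have second moments $O(nN\rho\tau^2)$.

Within round $k$, let $\eta^\ell=\sum_{j<\ell}\beta^{\ell-1-j}t_k^{\parallel,j}$, so that $\mathbb E\|\eta^\ell\|^2\le n\rho\tau^2$. Let $S_k'$ be the centered state minus the state of $\omega$. The path $w-\omega-\eta$ satisfies the hypotheses of Lemma 3 from $S_k'$, with offset $o=\omega+\eta$. If $S^+$ is its outcome, then

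$$S_{k+1}'=S^++(\eta^M,2\eta^M).$$

The vector $S^++(\Gamma^M,2\Gamma^M)$ is determined at the start of the round, so it is uncorrelated with $\eta^M$. By (11) and Young's inequality,

$$\mathbb EW(S_{k+1}')\le\mathbb EW(S^+)+\mathbb EQ/4+Cn\rho\tau^2.$$

Together with (10) and (12), this yields

$$\mathbb EW(S_{k+1}')\le\mathbb EW(S_k')-\mathbb EQ/4+Cn\rho\tau^2(1+N\rho L),$$

$$\mathbb EW(S_{k+1}')\lesssim\mathbb EQ/(\rho\mu)+nN\rho\tau^2.$$

Eliminating $\mathbb EQ$ gives

$$(1+a\rho\mu)\,\mathbb EW(S_{k+1}')\le\mathbb EW(S_k')+Cn\rho\tau^2(1+N\rho L).$$

Under (5), $W$ is equivalent to the squared Euclidean norm. Iterating and adding back the state of $\omega$ proves the first claim. The second follows from Proposition 2 and $\|y_{K+1}-\bar x\|^2\le\|S_K-\bar S\|^2/N$. ∎

### F. Proof of Proposition 4

Consider a schedule of $2\times2$ curvatures that is repeated in every round. The mean over the agents evolves by

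$$\Phi=\begin{bmatrix}F&B\\2F&2B-I\end{bmatrix},$$

where

$$F=A^{M-1}\cdots A^0,\qquad B=(1-\beta)\Sigma,\qquad\Sigma=\sum_{\ell<M}A^{M-1}\cdots A^{\ell+1}.$$

A block row operation gives $\det(I+\Phi)=4\det B$.

*1) An unstable schedule.* Let $Y=L\min\{\rho,\gamma M,1/\mu\}$. In this step, $o(1)$ refers to $Y\to\infty$ and is uniform in all other parameters. Put

$$\chi=\beta-2\gamma\mu,\qquad\chi'=\beta-\gamma L/2,\qquad j_0=\lceil\sqrt Y/(\gamma L)\rceil.$$

Since $\gamma L\le\beta<1$, for large $Y$ we have $\chi,\chi'\in(0,1)$, $3j_0\le M/2$, and

$$1-\chi\le3\gamma L/Y,\qquad\gamma L/2\le1-\chi'\le\gamma L.$$

In particular, $\chi^{j_0}=1-o(1)$ and $(\chi')^{j_0}\le e^{-\sqrt Y/2}$.

Let $\Pi_1,\Pi_2,\Pi_3$ be the orthogonal projections onto the lines at angles $60^\circ,120^\circ,180^\circ$. Use curvature $2\mu I$ for the first $M-3j_0$ steps. Then, for $j=1,2,3$ in turn, use $2\mu\Pi_j+\frac L2(I-\Pi_j)$ for $j_0$ steps. The product of the matrices $A^\ell$ over block $j$ is $\Pi_j+o(1)$.

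The matrix $\Sigma$ is generated from zero by the recursion $\Sigma\leftarrow A^\ell\Sigma+I$. Before the three blocks it equals $\Sigma_0I$, where (3) gives

$$\frac Y{6\gamma L}\le\Sigma_0\le\frac Y{\gamma L}.$$

Since $j_0=o(\Sigma_0)$, its final first row is $\Sigma_0(e_1^\top\Pi_2\Pi_1+o(1))$.

In the last block, $A^\ell=\operatorname{diag}(\chi,\chi')$. The final second row is therefore

$$(\chi')^{j_0}O(\Sigma_0)+\frac{1-(\chi')^{j_0}}{1-\chi'}e_2^\top=\frac{e_2^\top+o(1)}{1-\chi'}.$$

As $e_1^\top\Pi_2\Pi_1e_1=-1/8$, we get

$$\det\Sigma=\frac{\Sigma_0}{1-\chi'}\Big(-\frac18+o(1)\Big).$$

This is negative once $Y$ exceeds an absolute constant $C_0$. Then $\det(I+\Phi)<0$, so $\Phi$ has a real eigenvalue below $-1$.

*2) A schedule with permanent memory.* For the constant schedule $2\mu I$, the spectral radius is below one by Proposition 1. Some convex combination of the two schedules thus has spectral radius exactly one. From now on, $\Phi$ denotes its matrix, and constants may depend on everything except $K$.

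Let $(x,z)$ be a complex eigenvector of $\Phi$ whose eigenvalue has modulus one. Use this schedule in the first $K-1$ rounds, and a constant curvature $mI$ in the last round. The ratio $c_m/b$ in (7) is strictly monotone in $m$. We can therefore choose $m\in(\mu,L)$ and a coordinate in which $c_mx+bz$ is nonzero. Let $X$ be that coordinate of $\frac1N\sum_ix_{i,K}$.

Apart from the noise of the last round, $X$ is a real linear functional $g_0^\top$ of the mean state at time $K-1$. Set $g_j=(\Phi^\top)^jg_0$. Its pairing with the eigenvector has constant nonzero modulus. By the Jordan decomposition, $\|g_j\|\asymp(1+j)^d$ for some integer $d\ge0$.

Noise in round $K-2-j$ has coefficients $O(\|g_j\|)$ in $X$, and the initial state has coefficients $O(K^d)$. Hence $\operatorname{Var}X=O(K^{2d+1})$.

At the last local step of that round, the coefficient for agent $1$ is $U^\top g_j/N$, where $U=[I;\,2I]$. Since $\Phi U=U(F+2B)-[0;\,2I]$, the matrix $[U,\ \Phi U]$ is invertible. Thus

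$$\|U^\top g_j\|+\|U^\top g_{j+1}\|\gtrsim\|g_j\|.$$

The sum in (17) is at least of order $K^{d+1}$, so (17) is at least of order $K$. The statistic $X$ is a function of both releases. ∎

### G. Proof of Proposition 5

Here $(1-\beta)M=1/2$, $\gamma L\le1/4\le\beta$ and $s\asymp\rho$.

*1) Stability and accuracy.* Consider

$$w^{\ell+1}=\beta w^\ell+(1-\beta)v-\gamma g^\ell+t^\ell,\qquad g^\ell=H^\ell w^\ell.$$

Let $\hat x=\frac1M\sum_{\ell=1}^Mw^\ell$ and $E=\frac1M\sum_{\ell<M}\langle w^\ell,g^\ell\rangle$. With $d^\ell=w^{\ell+1}-w^\ell$,

$$(1-\beta)(v-w^{\ell+1})=\beta d^\ell+\gamma g^\ell-t^\ell.$$

Take the inner product with $2w^{\ell+1}$, and use

$$\beta\|d^\ell\|^2+2\gamma\langle d^\ell,g^\ell\rangle\ge-\gamma^2\|g^\ell\|^2/\beta\ge-\gamma\langle w^\ell,g^\ell\rangle.$$

Now sum over $\ell$ and use the concavity of $w\mapsto\langle w,v-w\rangle$. For $V(x,z)=\beta\|x\|^2+\frac14\|z\|^2$, this gives

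$$V(w^M,2\hat x-v)\le V(x,v)-\frac\rho2E+2\sum_\ell\langle w^{\ell+1},t^\ell\rangle.\tag{18}$$

With $\Gamma^\ell$ as in Lemma 3 and $\eta^\ell=\sum_{j<\ell}\beta^{\ell-1-j}t^j$,

$$v+\beta^\ell(x-v)=w^\ell+\Gamma^\ell-\eta^\ell,\qquad\|\Gamma^\ell\|^2\le\rho^2LE=E/\mu.$$

Consecutive values of $\beta^\ell$, $\ell<M$, differ by at least $1/(4M)$. Their empirical variance is thus at least $1/256$. Averaging the squared norms over $\ell<M$ yields

$$V(x,v)\lesssim\frac E\mu+\frac1M\sum_{\ell<M}\|\eta^\ell\|^2.\tag{19}$$

Without noise, (6), (18) and (19) give $V(S_{k+1})\le(1-a\rho\mu)V(S_k)$. Hence Lemma 4 holds for the variant with $r=\rho\mu=\kappa^{-1/2}$.

With noise, $\mathbb E\langle w^{\ell+1},t^\ell\rangle=2\gamma nN\tau^2$, and both $\eta^\ell$ and $\zeta_k$ have second moment at most $nN\rho\tau^2$. Each round therefore adds $O(nN\rho\tau^2)$ to the expected recursion for the centered run. This proves the accuracy bound.

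*2) Privacy.* We may now also shift $\zeta_k$. Take the reference trajectory of Lemma 5, for which (15) still holds, and maintain $S_k=\phi_k\tilde S_k$. In round $k\le K-2$, follow the path

$$w_k^\ell=(\phi_k-\epsilon_k\ell/M)\tilde w_k^\ell.$$

This requires the causal control

$$u_k^\ell=-\frac{\epsilon_k}M\tilde w_k^{\ell+1}-\frac{\epsilon_k\ell}M\Big((1-\beta)\tilde v_k-\frac{\gamma\delta_k^\ell}{\phi_k}\Big),$$

whose norm is $O(\epsilon_kB_k/M)$. A shift of $\zeta_k$ of norm $O(\epsilon_kB_k)$ then makes $z_{k+1}=\phi_{k+1}\tilde z_{k+1}$. Thus $S_{K-1}=0$. In the last round, take $u=\gamma\delta$, so that $S_K=0$.

The quantity $\mathcal E$ of Lemma 2 satisfies

$$\mathcal E\lesssim\sum_{k:\,\epsilon_k>0}\frac{\epsilon_k^2B_k^2}{\rho\tau^2}+\frac{\rho\Delta^2}{\tau^2}\lesssim\frac{P\rho\Delta^2}{\tau^2}\lesssim\frac{\Delta^2}{\mu\tau^2}.$$

This holds for any forcing of norm at most $\Delta$, and proves the bound on $\varepsilon_K^{\rm all}$.

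The decomposition in Appendix C-B remains valid because (4) is linear. With $u'=0$, step 1 gives $\|\omega\|\lesssim\Delta/\mu$, and so $\|\check\delta\|\lesssim\kappa\Delta/\sqrt N$. Steering the second system as above proves the bound on $\varepsilon_K^{\rm agg}$. ∎
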